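# ACCELERATION OF BREGMAN PROXIMAL METHODS WITH SEPARABLE KERNELS AND THE OPTIMAL RATE IN LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the separable kernels $h(x)=\int\phi(x)$ for which Bregman proximal methods can be accelerated. The rates considered are dimension-free worst-case bounds, proportional to the initial Bregman distance, for deterministic methods with bounded proximal parameters. The classical rate $1/n$ can be improved if and only if the symmetry coefficient of $\phi$ is positive, and it then improves by a power of $n$. The rate $1/n^2$ is attainable if and only if $\phi''$ satisfies the reverse Hölder condition $RH_\infty$. For the kernel $\frac1p\|\cdot\|_p^p$, $1<p<\infty$, the optimal rate is $n^{-\min\{p,2\}}$, both for proximal methods and for gradient methods under relative smoothness. The accelerated rates are attained by a strongly convergent inertial Halpern method. We apply it to split minimization problems with multiple output sets in $L^p$ spaces of finite measure, $p\ge2$, whose operators are bounded on $L^2$.

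**Keywords.** Bregman proximal operator; Inertial method; Optimal rate; Relative smoothness; Split minimization problem.

## 1. INTRODUCTION

Let $E$ be a real reflexive Banach space. Let $f:E\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and let $F:E\to\mathbb R$ be convex and differentiable. We consider the problem

$$\text{minimize }\ \Psi(x):=f(x)+F(x),\qquad x\in E. \tag{1.1}$$

Moudafi and Thakur [1] used this form for split problems in Hilbert spaces. In 2022, Godwin, Alakoya, Mewomo and Yao [2] studied the split minimization problem with multiple output sets in $p$-uniformly convex and uniformly smooth spaces:

$$\text{find }\ x^*\in\arg\min f_0\cap\bigcap_{i=1}^N T_i^{-1}(\arg\min f_i). \tag{1.2}$$

Their algorithm combines a Halpern step, an inertial term in the dual space, and the Bregman proximal operators of the kernel $h=\frac1p\|\cdot\|^p$. The inertia is meant to speed up the method, but no rate is given. We ask how fast a method built on such proximal operators can be.

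Write $J=\nabla h$, and let

$$D(x,y)=h(x)-h(y)-\langle Jy,x-y\rangle,\qquad \operatorname{Res}_{\lambda f}(\xi)=\arg\min_x\{\lambda f(x)+h(x)-\langle\xi,x\rangle\}.$$

The Bregman proximal operator is $\operatorname{Res}_{\lambda f}\circ J$. In 1993, Chen and Teboulle [3] proved that $n$ iterations of it give an error of order $1/n$. Bauschke, Bolte and Teboulle [4] and Lu, Freund and Nesterov [5] obtained the same rate when $F$ is *relatively smooth*, that is, when $Lh-F$ is convex for some $L$. For a quadratic kernel, inertia gives $1/n^2$ [6, 7].

For other kernels, Hanzely, Richtárik and Xiao [8] obtained the rate $n^{-\gamma}$ from a triangle scaling condition of the form

$$D\big((1-t)x+tz,(1-t)x+tz'\big)\le Ct^\gamma D(z,z'). \tag{1.3}$$

Yang and Toh [9] used a related condition for the proximal point method. For $\frac1p\|\cdot\|_p^p$ with $p\ne2$, condition (1.3) fails for all $C$ and $\gamma$: letting $z'\to z$ would make $|s|^{p-2}$ bounded above and away from zero. The adaptive methods of [8] and of Scieur [10] avoid (1.3), but their accelerated bounds depend on gains observed during the run.

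In the negative direction, Dragomir, Taylor, d'Aspremont and Bolte [11] showed that $1/n$ is optimal if the kernel may be built together with the objective. Aguirre and Ostrovskii [12] recently ruled out acceleration for the entropy on the simplex. Ignoring the kernel and using only smoothness in norm gives, on a ball of $\ell^p$, the rates $n^{-(1+2/p)}$ for $p\ge2$ and $n^{-(3p/2-1)}$ for $p<2$; see [13].

We settle which *separable* kernels $h(x)=\int\phi(x)$ admit acceleration. The statements below concern deterministic methods, parameters $\lambda\le1$, and dimension-free bounds proportional to the initial Bregman distance. Theorem 6.3 gives their precise form.

1. The rate $1/n$ for proximal methods can be improved if and only if the symmetry coefficient $\inf D(x,y)/D(y,x)$ is positive. In that case a rate $n^{-\gamma}$ with $\gamma>1$ is attainable.
2. The rate $1/n^2$ is attainable if and only if, on every interval, $\phi''$ is at most a fixed multiple of its mean value.
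3. For $\frac1p\|\cdot\|_p^p$, the optimal rate is $n^{-\min\{p,2\}}$. This also holds for gradient methods under relative smoothness, and it improves on both $1/n$ and the norm-based rates for every $p\ne2$.
4. The method attaining the accelerated rates solves (1.1) without knowing $L$, and it converges strongly to the Bregman projection of the anchor onto the solution set.

## 2. PRELIMINARIES

A *kernel* is a strictly convex $C^1$ function $\phi$ on an open interval $I$ such that $|\phi'|\to\infty$ at each finite endpoint. The letters $c,C$ denote positive constants depending only on $\phi$, and $\asymp$ means equality up to such constants.

Let $\mu$ be the measure with $\mu[a,b]=|\phi'(a)-\phi'(b)|$, where the endpoints may be written in either order. Put $B(a,t)=[a-t,a+t]$ and

$$d(a,b)=\phi(a)-\phi(b)-\phi'(b)(a-b),\qquad \pi(a,b)=d(a,b)+d(b,a)=|a-b|\,\mu[a,b].$$

**Definition 2.1.** The *symmetry coefficient* [4] and the *scaling modulus* of $\phi$ are

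$$\sigma=\inf_{a\ne b}\frac{d(a,b)}{d(b,a)},\qquad \omega(t)=\sup_{a\ne b}\frac{d(a+t(b-a),a)}{d(b,a)}\quad(0<t\le1).$$

We say that $\phi$ satisfies $RH_\infty$ (see [14]) if $\phi'$ is locally Lipschitz and $\operatorname{ess\,sup}_U\phi''\le C\mu(U)/|U|$ for every compact interval $U\subset I$.

The connection with doubling in the next lemma is familiar from Monge–Ampère theory [15]. We include a proof.

**Lemma 2.1.**

(i) *If $\sigma=0$, then $\omega(t)=t$ for all $t$.*

(ii) *If $\sigma>0$, then $I=\mathbb R$ and $c_0\pi\le d\le\pi$, where $c_0=\sigma/(1+\sigma)$. Moreover, there are $\beta_1,\beta_2>0$ such that, for compact intervals $V\subset U$,*

$$c\Big(\frac{|V|}{|U|}\Big)^{\beta_2}\le\frac{\mu(V)}{\mu(U)}\le C\Big(\frac{|V|}{|U|}\Big)^{\beta_1}. \tag{2.1}$$

(iii) *$RH_\infty$ holds if and only if $\omega(t)\le Ct^2$. In that case $\sigma>0$.*

*Proof.* Map $[a,b]$ affinely onto $[0,1]$ with $a\mapsto0$, and normalize the image of $\mu$ to a probability measure $\bar\mu$. Then

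$$d(a+t(b-a),a)=\pi(a,b)\int(t-s)_+\,d\bar\mu(s),\qquad d(a,b)=\pi(a,b)\int s\,d\bar\mu(s).$$

(i) Convexity gives $\omega(t)\le t$. Also $\omega(t)\ge t-\int s\,d\bar\mu$, and the integral can be made arbitrarily small when $\sigma=0$.

(ii) The bounds on $d$ are immediate. They give $\int s\,d\bar\mu\ge c_0$, so $\bar\mu[c_0/2,1]\ge c_0/2$. Thus removing at most the fraction $c_0/2$ from one end of an interval leaves at least the fraction $c_0/2$ of its mass. We pass from $U$ to $V$ by at most $2+C\log(|U|/|V|)$ such removals. This proves the left inequality in (2.1).

Hence $\phi'$ is bounded on bounded subsets of $I$, and $I=\mathbb R$. The left inequality also gives $\mu(3V)\ge(1+c)\mu(V)$ for the concentric dilate $3V$. Iterate this $k=\lfloor\log_3(|U|/|V|)\rfloor$ times. Since $3^kV\subset3U$ and $\mu(3U)\le C\mu(U)$, the right inequality follows.

(iii) Under $RH_\infty$, the density of $\bar\mu$ is at most $C$. Thus $\int(t-s)_+d\bar\mu\le Ct^2/2$ and $\int(1-s)\,d\bar\mu\ge1/(2C)$, which gives $\omega(t)\le C^2t^2$.

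Conversely, let $\omega(t)\le Ct^2$. Then $\sigma>0$ by (i). For $V=[a,a+t|U|]\subset U$, part (ii) gives

$$c_0|V|\mu(V)\le Ct^2d(a+|U|,a)\le Ct^2|U|\mu(U).$$

Thus $\mu(V)/|V|\le C\mu(U)/|U|$, which is $RH_\infty$. □

For $\phi(s)=|s|^p/p$, $1<p<\infty$, we have the elementary estimate

$$d(a,b)\asymp(|a|+|b|)^{p-2}(a-b)^2. \tag{2.2}$$

So $\sigma>0$ for every $p$, and $RH_\infty$ holds exactly when $p\ge2$.

Suppose now that $\sigma>0$, and normalize $\phi(0)=\phi'(0)=0$. By (2.1), $\phi'$ maps $\mathbb R$ onto $\mathbb R$, and $\phi_0(s)=\phi(s)+\phi(-s)$ is comparable to $\phi$. Also by (2.1), $\phi_0$ and its conjugate satisfy the global $\Delta_2$ condition.

Let $E$ be the Orlicz space of $\phi_0$ over a sigma-finite measure space $\Omega$, and let $h(x)=\int_\Omega\phi(x)$. We use the following standard facts [16]. The space $E$ is reflexive, and $x_n\to x$ if and only if $\int\phi_0(x_n-x)\to0$. The function $h$ is continuous, strictly convex and supercoercive. Its Gâteaux derivative $Jx=\phi'(x)$ is a bijection onto $E^*$. This setting includes $\mathbb R^M$ for every such kernel, and $L^p(\Omega)$ for $\phi(s)=|s|^p/p$.

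**Lemma 2.2.** *If $D(x_n,x)\to0$, then $x_n\to x$ in $E$.*

*Proof.* Fix $t\in(0,1)$. If $|b-a|\le t|a|$, then $\phi_0(b-a)\le t\phi_0(a)$. Otherwise (2.1) gives $\phi_0(b-a)\le|b-a|\,\mu(B(0,|b-a|))\le C_t\,d(b,a)$. Hence $\limsup\int\phi_0(x_n-x)\le t\int\phi_0(x)$, and we let $t\to0$. □

## 3. THE PROPOSED ALGORITHM

**Assumption 3.1.**

1. The kernel has $\sigma>0$, and $E$ is the space just described.
2. The function $f$ is proper, convex and lower semicontinuous.
3. The function $F:E\to\mathbb R$ is convex, continuous and Gâteaux differentiable, and $Lh-F$ is convex for some $L\ge0$.
4. The set $\Gamma=\arg\min\Psi$ is nonempty.

Fix an anchor $u\in E$, and let $\Pi_\Gamma u$ be the minimizer of $D(\cdot,u)$ on $\Gamma$. A *step* from $y$, with parameters $\alpha\in[0,1/2]$ and $\lambda>0$, produces

$$x^+=S_{\alpha,\lambda}(y):=\operatorname{Res}_{\lambda f}\big(\alpha Ju+(1-\alpha)Jy-\lambda\nabla F(y)\big).$$

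The step is *accepted* if

$$\lambda\big(F(x^+)-F(y)-\langle\nabla F(y),x^+-y\rangle\big)\le(1-\alpha)D(x^+,y). \tag{3.1}$$

This always holds when $\lambda L\le1-\alpha$.

A *round of size $m$* starts from $x_0\in\operatorname{dom}f$. Set $A_k=m+k$, $\eta=\tau m^{\gamma-1}$ and $\zeta_0=Jx_0$. For $k=0,\dots,3m-1$, compute

$$\begin{cases}
y_k=(A_kx_k+z_k)/A_{k+1},\\
x_{k+1}=S_{\alpha,\lambda}(y_k),\\
\zeta_{k+1}=\zeta_k+\eta(Jx_{k+1}-Jy_k)+\theta(Jx_k-Jy_k).
\end{cases}\tag{3.2}$$

The function $z_k$ is defined pointwise on $\Omega$ by one of three rules.

**Rule A** (any kernel with $\sigma>0$). Take $\gamma=1+\beta_1/(1+\beta_2)$ and $\phi'(z_k)=\zeta_k$.

**Rule B** (kernels satisfying $RH_\infty$). Take $\gamma=2$. Put $w(t)=\operatorname{ess\,sup}_{B(x_0,t)}\phi''$ and $r_k=\max_{j\le k}|x_j-x_0|$, and solve

$$\int_{x_0}^{z_k}w(r_k+|s-x_0|)\,ds=\zeta_k-\zeta_0.$$

**Rule C** ($\phi(s)=|s|^p/p$ with $1<p<2$). Take $\gamma=p$, $\theta=0$ and $q=p/(p-1)$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,-4]$, decreases strictly on $[-4,0]$, and vanishes on $[0,\infty)$. Put $\Phi(0,X)=0$ and

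$$\Phi(\zeta,X)=\frac{|\zeta|^q}{q}\Big(1+\kappa\,\chi\Big(\frac{X}{|\zeta|^{q-2}\zeta}\Big)\Big),\qquad z_k=\partial_\zeta\Phi(\zeta_k,A_kx_k).$$

The constants $\tau,\theta,\kappa$, and $K$ below, depend only on $\phi$ and are fixed in Section 4. In each case $z_k\in E$. Indeed, in Rule B it lies between $x_0$ and $J^{-1}\zeta_k$, and in Rule C we have $|z_k|\le C|\zeta_k|^{q-1}$.

**Algorithm 3.1.**

*Initialization.* Choose $\lambda=\lambda_0>0$. Compute $S_{1/2,\lambda}(u)$, halving $\lambda$ until the step is accepted. The result is the current point.

*Iterative steps.* For $j=1,2,\dots$, put $\alpha_j=2^{-j-1}$ and $m_j=\lceil(K/\alpha_j)^{1/\gamma}\rceil$. Run a round of size $m_j$ with parameters $(\alpha_j,\lambda)$ from the current point. If a step is rejected, end the round, halve $\lambda$, and keep the current point. Otherwise replace the current point by $x_{3m_j}$.

**Remark 3.1.** In $L^p$ with $p\ge2$, Rule B is explicit. With $b_k=|x_0|+r_k$,

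$$z_k=x_0+\operatorname{sgn}(\zeta_k-\zeta_0)\Big[\big(b_k^{p-1}+|\zeta_k-\zeta_0|\big)^{1/(p-1)}-b_k\Big].$$

**Remark 3.2.** The coupling of $x_k,y_k,z_k$ comes from [6, 7], and $\zeta_k$ is a dual averaging sequence [17]. The growing weights in Rule B resemble those of AdaGrad [18]. Halving the regularization parameter follows [19].

The term $\theta(Jx_k-Jy_k)$ is a backward difference in the dual space, like the inertial term of [2]. It acts as a Hessian-driven damping (compare [20]), with the Hessian of the kernel. For Rules A and B, the dissipation it produces takes the place of (1.3).

## 4. CONVERGENCE ANALYSIS

The first two lemmas concern real numbers. In them, $x_0,\dots,x_{3m}$ and $v$ are arbitrary reals, while $y_k,z_k,\zeta_k$ are given by the chosen rule and the first and third lines of (3.2). With $g_k=\phi'(y_k)-\phi'(x_{k+1})$, we prove

$$\eta\sum_{k<3m}\big[g_k(z_k-v)-A_{k+1}d(y_k,x_{k+1})\big]+\theta\sum_{k<3m}\big[d(v,y_k)-d(v,x_{k+1})\big]\le C_1d(v,x_0). \tag{4.1}$$

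**Lemma 4.1.** *For Rules A and B, there are $\theta,\tau,C_1>0$, independent of $m$, for which (4.1) holds.*

*Proof.* For Rule A, let $R_k=d(\cdot,x_0)$. For Rule B, define $R_k$ by $R_k(x_0)=R_k'(x_0)=0$ and $R_k''(s)=w(r_k+|s-x_0|)$. In both cases $0\le R_k\le R_{k+1}$, the function $R_k-\phi$ is convex, and $R_k'(z_k)=\xi_k:=\zeta_k-\zeta_0$.

Let $\tilde z_k$ solve $R_k'(\tilde z_k)=\xi_{k+1}$, and put

$$e_k=z_k-\tilde z_k,\qquad \rho_k=R_k(\tilde z_k)-R_k(z_k)+\xi_ke_k\ \ge\ d(\tilde z_k,z_k),$$

$$a_k=\phi'(y_k)-\phi'(x_k),\qquad P_k=a_k(z_k-y_k)=A_k\pi(x_k,y_k),\qquad Q_k=A_{k+1}d(y_k,x_{k+1}).$$

*Step 1: a telescoping estimate.* The conjugates satisfy

$$R_{k+1}^*(\xi_{k+1})\le R_k^*(\xi_{k+1})=R_k^*(\xi_k)-(\eta g_k+\theta a_k)\tilde z_k-\rho_k.$$

Summing, and using $R_0^*(0)=0$ and Fenchel's inequality, we get

$$\sum_k(\eta g_k+\theta a_k)(z_k-v)\le R_{3m}(v)+\sum_k\big[(\eta g_k+\theta a_k)e_k-\rho_k\big].$$

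The three-point identity gives $a_k(z_k-v)\ge P_k+d(v,y_k)-d(v,x_k)$. Hence the left side of (4.1) is at most

$$R_{3m}(v)+\theta d(v,x_0)+\sum_k\big[\eta|g_ke_k|+\theta|a_ke_k|-\rho_k-\theta P_k-\eta Q_k\big]. \tag{4.2}$$

In the next two steps we omit the index $k$ and write $x'=x_{k+1}$. Note that $|z-x|\le2|z-y|$ and $|z-y|\le4m|y-x|$.

*Step 2: for small $\theta$, we have $\theta|ae|\le\theta P/4+\rho/2$.* This is clear if $|e|\le|z-y|/4$. Otherwise $[x,y]\subset B(z,8|e|)$, and (2.1) gives $|ae|\le C\pi(z,\tilde z)\le C\rho$. Fix $\theta\le1/(2C)$.

*Step 3: for small $\tau$, we have $\eta|ge|\le\eta Q/2+\theta P/4+\rho/2$.* Since $Q\ge c_0m|g||y-x'|$, we may assume that

$$|y-x'|<\frac{2|e|}{c_0m}. \tag{4.3}$$

Consider Rule A, and put $\nu=m^{\gamma-1}\ge1$. If $\nu|e|\le|z-y|$, then $|y-x'|\le C|y-x|$. So $|g|\le C|a|$ by (2.1), and $\eta|ge|\le C\tau P$. If $\nu|e|>|z-y|$, then $B(y,2|e|/c_0)\subset B(z,C\nu|e|)$. The two sides of (2.1) now give

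$$|g|\le Cm^{-\beta_1}\mu\big(B(y,2|e|/c_0)\big)\le Cm^{-\beta_1}\nu^{\beta_2}\mu[z,\tilde z].$$

As $\nu^{1+\beta_2}=m^{\beta_1}$, it follows that $\eta|ge|\le C\tau\rho$.

Consider Rule B. By $RH_\infty$ and (2.1),

$$tw(t)\asymp\mu[x_0,x_0\pm t],\qquad w(2t)\le Cw(t). \tag{4.4}$$

Put $t=r_k+|z-x_0|+|e|$. By (4.3), $[y,x']\subset B(x_0,Ct)$, so $|g|\le Cw(t)|e|/m$.

The set of $s\in[0,1/2]$ with $|z-se-x_0|\ge|e|/8$ has measure at least $1/4$. On this set, $r_k+|z-se-x_0|\ge t/17$. Therefore

$$\rho=e^2\int_0^1(1-s)R_k''(z-se)\,ds\ge c\,e^2w(t).$$

Since $\eta=\tau m$, we again obtain $\eta|ge|\le C\tau\rho$. For either rule, a small $\tau$ proves the claim.

*Step 4: conclusion.* By Steps 2 and 3, expression (4.2) is at most

$$R_{3m}(v)+\theta d(v,x_0)-\tfrac12\sum_k(\theta P_k+\eta Q_k). \tag{4.5}$$

This proves the lemma for Rule A.

For Rule B, let $r=r_{3m}$ and $t=|v-x_0|$, so that $R_{3m}(v)\le t^2w(r+t)/2$. If $r=0$, then (4.4) finishes the proof. Otherwise, the $6m$ segments $[x_k,y_k]$ and $[y_k,x_{k+1}]$ cover an interval $U$ of length $r$ with endpoint $x_0$. By (4.4) and two applications of the Cauchy–Schwarz inequality,

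$$c\,r\sqrt{w(r)}\le\frac{\mu(U)}{\sqrt{w(r)}}\le\int_U\sqrt{\phi''}\le\Big(6m\sum_k\big[\pi(x_k,y_k)+\pi(y_k,x_{k+1})\big]\Big)^{1/2}.$$

Since $\eta\ge\tau$, the term subtracted in (4.5) is at least $c\,r^2w(r)$.

If $t\le c_1r$ with $c_1\le1$, then $R_{3m}(v)\le Cc_1^2r^2w(r)$. For a small fixed $c_1$, the subtracted term absorbs this. If $t>c_1r$, then $R_{3m}(v)\le Ct^2w(t)\le Cd(v,x_0)$. □

For $p<2$, the difficulty is that $y_k$ may land near $0$, where $\phi''$ is unbounded. The potential $\Phi$ is built to decrease at such a crossing.

**Lemma 4.2.** *For Rule C, there are $\tau,\kappa>0$, independent of $m$, for which (4.1) holds with $C_1=1$.*

*Proof.* We take $\tau,\kappa\le1$. Write $Z=|\zeta|^{q-2}\zeta$ and $s=X/Z$. Then

$$\partial_\zeta\Phi=Z\big(1+\kappa\chi(s)-\kappa s\chi'(s)/p\big),\qquad|\partial_\zeta^2\Phi|\le C|\zeta|^{q-2}.$$

For small $\kappa$, the factor multiplying $Z$ lies in $[3/4,5/4]$.

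Given reals $\zeta,X,X'$, put

$$z=\partial_\zeta\Phi(\zeta,X),\quad Y=X+z,\quad G=\phi'(Y)-\phi'(X'),\quad W=d(Y,X').$$

Estimate (2.2), applied to the conjugate kernel $|\cdot|^q/q$, gives $W\ge c(|G|^q+|Y|^{2-p}G^2)$. We claim that

$$\Phi(\zeta-tG,X')\le\Phi(\zeta,X)-tGz+tW\qquad\text{for }t\in[\tau/4,\tau]. \tag{4.6}$$

If $\zeta=0$, then $z=0$ and the left side is at most $Ct^2W$. So (4.6) holds for small $\tau$.

Otherwise, homogeneity and symmetry let us assume $\zeta=1$. Put $\zeta'=1-tG$, $Z'=|\zeta'|^{q-2}\zeta'$ and $\Xi=\Phi(\zeta',X')-\Phi(\zeta',X)$. By Taylor's formula in $\zeta$, it suffices to prove

$$C\tau^2(G^2+|G|^q)+\Xi\le\tau W/4. \tag{4.7}$$

Fix $G_0\in(0,1)$, depending only on $p$, so small that $|G|\le G_0$ implies $Z'\in[1/2,2]$, and that

$$\phi'(s)-G_0\ge\phi'(s-1/4)\qquad\text{for }s\in[-8,1].$$

If $|G|>G_0$, then $1+G^2+|G|^q\le CW$ and $\Xi\le C\kappa(1+|G|^q)$. The left side of (4.7) is thus at most $C_2(\tau^2+\kappa)W$, with $C_2\ge1$. We set $\kappa=\tau/(8C_2)$ and require $\tau\le1/(8C_2)$.

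Now let $|G|\le G_0$. If $X\le-8$, then $\chi(X/Z')=1$, so $\Xi\le0$. If $X>-8$, the choice of $G_0$ gives

$$X'\ge\min\{Y,1\}-\tfrac14\ge\min\{X+\tfrac12,\tfrac34\}.$$

Hence $\chi(X'/Z')\le\chi(X/Z'+1/4)$, and again $\Xi\le0$.

When $|Y|\ge1/4$, we have $G^2+|G|^q\le CW$, so (4.7) holds for small $\tau$. When $|Y|<1/4$, we have $X\in[-3/2,-1/2]$ and $X/Z'\in[-3,-1/4]$. The strict decrease of $\chi$ then gives $\Xi\le-c\kappa$. Since $\kappa$ is a fixed multiple of $\tau$, the left side of (4.7) is negative for small $\tau$. This proves (4.6).

Apply (4.6) with $\zeta=\zeta_k$, $X=A_kx_k$, $X'=A_{k+1}x_{k+1}$ and $t=\eta A_{k+1}^{1-p}\in[\tau/4,\tau]$. Then $Y=A_{k+1}y_k$, $tG=\eta g_k$ and $tW=\eta A_{k+1}d(y_k,x_{k+1})$.

We sum over $k$. Since $\Phi(\zeta_0,A_0x_0)=|\zeta_0|^q/q$ and $\Phi(\zeta,X)\ge|\zeta|^q/q$, the left side of (4.1) is at most

$$\frac{|\zeta_0|^q}q-\frac{|\zeta_{3m}|^q}q+(\zeta_{3m}-\zeta_0)v\le\frac{|\zeta_0|^q}q-\zeta_0v+\frac{|v|^p}p=d(v,x_0).\qquad\square$$

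We now fix $K=3C_1/(\tau\sigma)$ and return to $E$.

**Lemma 4.3.** *Let $\hat x$ minimize $P=\Psi+(\alpha/\lambda)D(\cdot,u)$, and put $G=P-P(\hat x)$. If all steps of a round are accepted, then*

$$G(x_{3m})\le\frac14G(x_0)+\frac{K}{12\lambda m^\gamma}D(x_0,\hat x). \tag{4.8}$$

*Proof.* Put $t=(1-\alpha)/\lambda$. The point $x^+=S_{\alpha,\lambda}(y)$ minimizes $\tilde P+tD(\cdot,y)$, where $\tilde P\le P$ is the convex function obtained by linearizing $F$ at $y$. Thus, for every $v\in E$,

$$\tilde P(x^+)+tD(x^+,y)\le\tilde P(v)+tD(v,y)-tD(v,x^+).$$

With (3.1), this gives

$$\frac{P(x^+)-P(v)}t\le D(v,y)-D(v,x^+)=\langle Jy-Jx^+,y-v\rangle-D(y,x^+). \tag{4.9}$$

Taking $v=\hat x$ shows that $D(\hat x,y_k)\ge D(\hat x,x_{k+1})$. Taking $v=(A_kx_k+\hat x)/A_{k+1}$ and using convexity gives

$$\frac{A_{k+1}G(x_{k+1})-A_kG(x_k)}t\le\langle Jy_k-Jx_{k+1},z_k-\hat x\rangle-A_{k+1}D(y_k,x_{k+1}).$$

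Sum over $k$, and integrate (4.1) over $\Omega$ with $v=\hat x$. The second sum in (4.1) has a nonnegative integral. Therefore

$$4mG(x_{3m})-mG(x_0)\le tC_1D(\hat x,x_0)/\eta.$$

Finally, $t\le1/\lambda$ and $D(\hat x,x_0)\le D(x_0,\hat x)/\sigma$. □

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $\gamma$ be the exponent of a rule that applies to $\phi$. Let $x^{(n)}$ be the current point of Algorithm 3.1 after $n$ steps beyond the initialization. Put $\underline\lambda=\min\{\lambda_0,1/(4L)\}$. Then*

$$\Psi(x^{(n)})-\min\Psi\le\frac{C\,D(\Pi_\Gamma u,u)}{\underline\lambda\,(n+1)^\gamma},$$

*where $C$ depends only on $\phi$. Moreover, $x^{(n)}$ converges strongly to $\Pi_\Gamma u$.*

*Proof.* Steps with $\lambda\le1/(2L)$ are accepted. Hence $\lambda\ge\underline\lambda$ throughout, and only finitely many rounds fail.

Normalize $\min\Psi=0$, and put $x^*=\Pi_\Gamma u$ and $D^*=D(x^*,u)$. Let $\bar x_0$ be the result of the initialization and $\bar x_s$ that of the $s$-th successful round. Let $\varepsilon_s$ be the value of $\alpha/\lambda$ used for $\bar x_s$. After a failure both $\alpha$ and $\lambda$ are halved, so $\varepsilon_{s+1}=\varepsilon_s/2$. Define

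$$P_s=\Psi+\varepsilon_sD(\cdot,u),\qquad\nu_s=\frac{\min P_s}{\varepsilon_s},\qquad b_s=\frac{P_s(\bar x_s)}{\varepsilon_s}-\nu_s\ge0.$$

Then $\nu_s\le\nu_{s+1}\le D^*$. The minimizer $\hat x_s$ of $P_s$ satisfies $D(\hat x_s,u)\le D^*$ and $P_s(x)-\min P_s\ge\varepsilon_sD(x,\hat x_s)$.

Inequality (4.9), with $y=u$ and $v=\hat x_0$, gives $b_0\le D^*$. Since $\alpha_jm_j^\gamma\ge K$, Lemma 4.3 shows that a successful round divides the gap of its own objective by at least $3$. Consequently,

$$b_{s+1}\le\tfrac13\big(2b_s+2\nu_s-\nu_{s+1}-D(\bar x_s,u)\big)\le\tfrac23b_s+\tfrac13\big(D^*-D(\bar x_s,u)\big). \tag{4.10}$$

Thus $b_s\le D^*$ for all $s$, and

$$\Psi(\bar x_s)/\varepsilon_s+D(\bar x_s,u)\le D^*+b_s\le2D^*. \tag{4.11}$$

This proves the rate for $n=0$. If step $n\ge1$ belongs to round $j$, then $n+1\le1+3\sum_{i\le j}m_i\le C\alpha_j^{-1/\gamma}$. The current point is then some $\bar x_s$ with $\varepsilon_s\le2\alpha_j/\underline\lambda$, and the rate follows from (4.11).

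By (4.11), $\{\bar x_s\}$ is bounded and its weak cluster points lie in $\Gamma$. Weak lower semicontinuity gives $\liminf D(\bar x_s,u)\ge D^*$. So $b_s\to0$ by (4.10), and then $D(\bar x_s,u)\to D^*$ by (4.11). Every weak cluster point therefore equals $x^*$, and

$$D(\bar x_s,x^*)=D(\bar x_s,u)-D^*-\langle Jx^*-Ju,\bar x_s-x^*\rangle\to0.$$

Lemma 2.2 completes the proof. □

**Corollary 4.1.** *Suppose in addition that $\Psi-\varrho h$ is convex for some $\varrho>0$, and fix $\lambda$ with $\lambda L\le1$. Then each round with $\alpha=0$ and $m=\lceil(K/(\lambda\varrho))^{1/\gamma}\rceil$ divides $\Psi-\min\Psi$ by at least $3$.*

*Proof.* Apply (4.8) and the inequality $G(x_0)\ge\varrho D(x_0,\hat x)$. □

In particular, under $RH_\infty$ the number of steps per digit of accuracy is $O(1+\sqrt{L/\varrho})$, as in a Hilbert space.

## 5. APPLICATIONS

**5.1. Split minimization with multiple output sets.** Let $p\ge2$, and let $E_i=L^p(\Omega_i)$, $0\le i\le N$, be spaces of finite measure. Let each $f_i$ be proper, convex and lower semicontinuous on $E_i$. Assume that the operators $T_i:L^2(\Omega_0)\to L^2(\Omega_i)$ are bounded and that (1.2) has a solution.

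The kernel $\phi(s)=s^2/2+|s|^p/p$ satisfies $RH_\infty$. Its Orlicz space over the disjoint union of the $\Omega_i$ is $E=\prod E_i$. Put

$$f(v)=\sum_{i=0}^Nf_i(v_i),\qquad F(v)=\frac12\sum_{i=1}^N\|T_iv_0-v_i\|_2^2.$$

Since $\phi''\ge1$, Assumption 3.1 holds with $L=1+\sum\|T_i\|^2$. The minimizers of $f+F$ are the vectors $(x^*,T_1x^*,\dots,T_Nx^*)$ with $x^*$ solving (1.2).

A step applies the operators $T_i$ and $T_i^*$, and evaluates the Bregman resolvents of the $f_i$ in parallel. No operator norm is needed. By Theorem 4.1, $v_0^{(n)}$ converges in $L^p$ to a solution of (1.2), and

$$f_i(v_i^{(n)})-\min f_i=O(n^{-2}),\qquad\|T_iv_0^{(n)}-v_i^{(n)}\|_2=O(n^{-1}).$$

**5.2. Subspaces of Lebesgue spaces.** Let $V$ be a closed subspace of $L^p$, $1<p<\infty$. Let $f$ be proper, convex and lower semicontinuous on $V$ and have a minimizer. Extend $f$ by $+\infty$. The resolvent of the extension at $\xi$ is the resolvent in $V$ at $\xi|_V$.

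Theorem 4.1 with $F=0$ therefore gives strong convergence and the rate $n^{-\min\{p,2\}}$, using the resolvent in $V$ with one fixed parameter. This covers the Sobolev spaces $W^{k,p}$ with their usual norms.

## 6. WORST-CASE EXAMPLES

In this section $\phi$ is an arbitrary kernel, and $h(x)=\sum_{i=1}^M\phi(x_i)$ on $I^M$.

A *proximal method* is a deterministic procedure that knows $\phi$ and $u$. In each call it chooses $\xi\in\mathbb R^M$ and $\lambda\in(0,1]$, and receives $\operatorname{Res}_{\lambda f}(\xi)$ and the value of $f$ there. After $n$ calls it outputs any point $x$. Some bound on $\lambda$ is necessary, since otherwise one call gives arbitrary accuracy.

Let $e_n$ be the infimum of the numbers $e$ such that, for every $M$ and $u\in I^M$, some proximal method guarantees

$$f(x)-\min f\le e\,D(\Pi_\Gamma u,u).$$

Here $f$ ranges over the proper, convex, lower semicontinuous functions whose domain lies in a compact subset of $I^M$. By [3], $e_n\le1/n$.

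Define $e_n^\nabla$ in the same way for methods that request $F(y)$ and $\nabla F(y)$ at $n$ arbitrary points of $I^M$. Here $F$ is convex and differentiable on $I^M$, has a minimizer there, and $h-F$ is convex.

Both constructions below use the resisting oracle of Nemirovsky and Yudin [21]. The second smooths a maximum of affine functions, as in [11, 13].

**Theorem 6.1.** *For every kernel, $e_n\ge\omega\big(1/(2n+2)\big)$.*

*Proof.* Fix $a\ne b$ in $I$. By reflection we may assume $a<b$. Put $\ell=b-a$ and $\delta=\ell/(2n+2)$. For an integer $m>2n+2$, let

$$\Sigma=\Big\{w\in\mathbb R^m:w_i\ge a,\ \sum_i(w_i-a)\le\ell\Big\},\qquad t=\phi'(a+\delta)-\phi'(a+\ell/m).$$

Take $M=(n+1)m$ and $u=(a,\dots,a)$. For indices $i_0,\dots,i_n$ to be chosen, define

$$f_k(x)=t\max_{0\le j\le k}(b-j\delta-x_{j,i_j})_+\qquad\text{for }x\in\Sigma^{n+1},$$

and $f_k=+\infty$ elsewhere.

Number the calls $k=0,\dots,n-1$, and let $(\xi,\lambda)$ be call $k$. Let $w$ minimize $\sum_i(\phi(w_i)-\xi_{k,i}w_i)$ over $\Sigma$. Choose $i_k$ with $w_{i_k}\le a+\ell/m$, and answer with $x=\operatorname{Res}_{\lambda f_k}(\xi)$ and $f_k(x)$.

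The $k$-th block $w'$ of $x$ minimizes the same function as $w$, plus a convex $t$-Lipschitz function of the coordinate $i_k$. Adding the two optimality conditions gives

$$\sum_i\big(\phi'(w_i')-\phi'(w_i)\big)(w_i'-w_i)\le t\,|w'_{i_k}-w_{i_k}|.$$

Each term on the left is nonnegative. Hence $\phi'(w'_{i_k})\le\phi'(w_{i_k})+t\le\phi'(a+\delta)$, and so $f_k(x)\ge t(\ell-(k+1)\delta)$.

On $\Sigma^{n+1}$, no term with $j>k$ exceeds this bound. Thus $f_n(x)=f_k(x)$, whatever indices are chosen later. Since $f_n\ge f_k$, the answer is also correct for $f_n$.

If the output $x$ is not in $\Sigma^{n+1}$, its error is infinite. Otherwise choose $i_n$ with $x_{n,i_n}\le a+\delta$. Then $f_n(x)\ge t\ell/2=(n+1)t\delta$.

On the other hand, $f_n$ vanishes at the point with coordinates $b$ in the positions $(j,i_j)$ and $a$ elsewhere. Its Bregman distance from $u$ is $(n+1)d(b,a)$. Letting $m\to\infty$, we obtain

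$$e_n\ge\frac{\pi(a+\delta,a)}{d(b,a)}\ge\frac{d(a+\delta,a)}{d(b,a)}.\qquad\square$$

**Theorem 6.2.** *Let $a\ne b$ in $I$, $\ell=|b-a|$ and $\delta=\ell/(32(n+1))$. Put*

$$t=\operatorname{ess\,inf}\Big\{\phi''(x)\sqrt{\delta^2+(x-a)^2}:\ x\in I,\ |x-a|\le2\ell\Big\}.$$

*Then $e_n^\nabla\ge t\delta/(50\,d(b,a))$.*

*Proof.* Assume $a<b$ and $t>0$. Put $r(s)=\sqrt{\delta^2+s^2}$ and $\Lambda_0=(n+1)\ell$. For $s\in\mathbb R^M$, put $\Lambda(s)=\sum_i(r(s_i)-\delta)$. Given distinct indices $i_0,\dots,i_n$, define

$$\mathcal K(s,w)=\sum_{j=0}^n\Big[w_j\Big(\frac\ell4-4j\delta-s_{i_j}\Big)+\frac{w_j(1-w_j)}2r(s_{i_j})\Big]+2w_*(\Lambda(s)-\Lambda_0)-\frac{\Lambda_0}2w_*^2.$$

Let $H(s)$ be its maximum over nonnegative weights $w=(w_0,\dots,w_n,w_*)$ with sum at most $1$.

The function $\mathcal K$ is convex in $s$ and strongly concave in $w$. Hence the maximizer is locally Lipschitz in $s$, and $H$ is convex and $C^1$. Also $H\ge0$ and $|\partial_iH|\le2$.

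Call $s$ *far* if $\Lambda(s)>10\Lambda_0$, and *near* otherwise. At a far point,

$$\partial_{w_*}\mathcal K\ge2\Lambda-3\Lambda_0>\ell/4+\tfrac32(\Lambda+\delta)\ge\partial_{w_j}\mathcal K.$$

So $w_*=1$ there, and $H=2\Lambda-5\Lambda_0/2$ does not depend on the indices.

*Step 1: relative smoothness.* At a near point, expand $\mathcal K$ to second order at the maximizer. The first-order term in $w$ is nonpositive. Maximizing the quadratic terms over the increment of $w$ bounds $2[H(s+v)-H(s)-\langle\nabla H(s),v\rangle]$ by

$$\partial_s^2\mathcal K[v,v]+\sum_j\frac{9v_{i_j}^2}{4r(s_{i_j})}+\frac{4\langle\nabla\Lambda,v\rangle^2}{\Lambda_0}+o(|v|^2)\le85\sum_i\frac{v_i^2}{r(s_i)}+o(|v|^2).$$

Here we used $r''\le1/r$. We also used $\langle\nabla\Lambda,v\rangle^2\le2\Lambda\sum v_i^2/r(s_i)$, which follows from $(r')^2r\le2(r-\delta)$. The final bound clearly holds at far points too.

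Take an odd $C^2$ function $\psi$ that is the identity on $[-\ell,\ell]$ and constant on $[2\ell,\infty)$, with $0\le\psi'\le1$ and $|\psi''|\le2/\ell$. Define $\beta$ by $\beta(0)=\beta'(0)=0$ and $\beta''=2|\psi''|$. Put

$$\tilde H(s)=H\big(\psi(s_1),\dots,\psi(s_M)\big)+\sum_i\beta(s_i).$$

At every point, the upper and lower symmetric second derivatives of $\tilde H$ in a direction $v$ lie between $0$ and $\sum_i\varrho(s_i)v_i^2$, where

$$\varrho=85(\psi')^2/(r\circ\psi)+4|\psi''|.$$

The continuous function $\varrho$ vanishes outside $[-2\ell,2\ell]$ and is at most $200/r$ there. Hence $F(x)=(t/200)\tilde H(x-u)$, with $u=(a,\dots,a)$, is convex, and so is $h-F$.

The function $F$ is nonnegative. It vanishes at the point with $x_{i_j}=b$ for all $j$ and all other coordinates equal to $a$. Thus $D(\Pi_\Gamma u,u)\le(n+1)d(b,a)$.

*Step 2: choice of the indices.* Number the queries $0,\dots,n-1$, and give the output the number $n$. Represent a point $x$ by the vector $s=(\psi(x_i-a))_i$.

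A near vector has at most $25\Lambda_0/\delta$ coordinates with $|s_i|>\delta$. So, for large $M$, at point number $k$ we can choose a new index $i_k$ with $|s_{i_k}|\le\delta$ at all near points numbered at most $k$.

If point $k$ is near, this rule ensures $|s_{i_j}|\le\delta$ there for every $j\ge k$. For $j>k$ and all feasible $w$, we then have

$$\partial_{w_k}\mathcal K-\partial_{w_j}\mathcal K\ge4\delta-(2+\sqrt2)\delta>0.$$

So the maximizer has $w_j=0$ for $j>k$. In both the near and the far case, the answer to query $k$ depends only on $i_0,\dots,i_k$.

At the output, $H\ge\ell/8$. This is clear at a far point, and at a near point we take $w_n=1$. The error is therefore at least $t\ell/1600=(n+1)t\delta/50$. □

We can now state the main result.

**Theorem 6.3.** *Let $\phi$ be a kernel.*

(i) *If $\sigma=0$, then $1/(2n+2)\le e_n\le1/n$.*

(ii) *If $\sigma>0$, then $e_n$ and $e_n^\nabla$ are $O(n^{-\gamma})$ for some $\gamma>1$.*

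(iii) *We have $e_n=O(n^{-2})$ if and only if $\phi$ satisfies $RH_\infty$. The same equivalence holds for $e_n^\nabla$ if $\phi$ is $C^2$ and $\phi''$ is bounded away from zero on bounded subsets of $I$.*

(iv) *If $\phi(s)=|s|^p/p$ with $1<p<\infty$, then $e_n\asymp e_n^\nabla\asymp n^{-\min\{p,2\}}$.*

*Proof.* The upper bounds in (ii)–(iv) follow from Theorem 4.1. For $e_n$, take $F=0$ and $\lambda_0=1$. For $e_n^\nabla$, take $f=0$ and $\lambda_0=1/2$. In both cases (3.1) holds automatically, so each step costs one call.

Part (i) follows from [3], Theorem 6.1 and Lemma 2.1(i).

If $e_n=O(n^{-2})$, then Theorem 6.1 and the monotonicity of $\omega$ give $\omega(t)\le Ct^2$. By Lemma 2.1(iii), this is $RH_\infty$.

Suppose that $e_n^\nabla=O(n^{-2})$ and that $\phi$ has the regularity stated in (iii). For fixed $a,b$, the quantity $t/\delta$ in Theorem 6.2 tends to $\phi''(a)$ as $n\to\infty$. Hence

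$$\phi''(a)(b-a)^2\le Cd(b,a)\le C|b-a|\,\mu[a,b].$$

Given a compact interval containing $a$, take $b$ to be its farther endpoint. This gives $RH_\infty$.

For the lower bounds in (iv), apply Theorems 6.1 and 6.2 with $(a,b)=(0,1)$ if $p\le2$, and with $(a,b)=(3,4)$ if $p>2$. □

By the extension used in Section 5.2, the proximal lower bound in (iv) holds in every infinite-dimensional $L^p$ space.

## 7. CONCLUSION

For a separable kernel, dimension-free acceleration of deterministic Bregman proximal methods is possible exactly when the symmetry coefficient is positive. The rate $1/n^2$ is possible exactly under $RH_\infty$. In $L^p$, the operators used in [2] allow the rate $n^{-\min\{p,2\}}$ with bounded parameters and no faster worst-case rate, and a strongly convergent method attains it.

We have not treated nonseparable kernels or the fixed point constraints of [2]. The exact exponent for a general kernel with $\sigma>0$ that fails $RH_\infty$ is also left open.
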